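# FAIR DIVISION WITH PACKAGE DEALS: THE WORST-CASE ENVY FORCED BY EFFICIENCY WHEN ALMOST ALL VALUE IS DIVISIBLE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divisible and indivisible items are shared among $N$ participants. A participant's gain is an additive value of the divisible items plus an arbitrary set function $p$ of the indivisible ones. The *defect* of $p$ is the largest value of $p(S)+p(T)-p(S\cup T)$ over disjoint sets $S,T$. Suppose that the range of each participant's set function is at most $1/(25N^2)$ of her value for all the divisible items. We prove that there is then an efficient division in which nobody's envy exceeds her own defect. This bound is exact for every set function, however small the indivisible items are: five opponents of defect zero can force a participant's envy arbitrarily close to her defect in every efficient division that leaves them without envy. Hence, among classes of monotone valuations containing the single-minded ones, the superadditive valuations (package deals) form the unique largest class that guarantees an envy-free efficient division when the indivisible items are small enough. The guarantee fails even if all participants have unit demand.

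## 1. Introduction

The adjusted-winner procedure of Brams and Taylor [1] produces a proportional, equitable and efficient division. It rests on three assumptions: there are two participants, any item can be cut, and values add up. Rubchinsky [2] dropped the second assumption. He described the attainable gains as a union of shifted copies of one convex polygon, and showed that the three properties may then be incompatible. He left open the case of more participants, and proposed the study of *package deals*, in which a group of items is worth more than the sum of its parts.

Here we allow any number of participants and arbitrary values for groups of indivisible items. The restriction is that the divisible items carry almost all the value.

### 1.1. Example

**Example 1. Inheritance.** Three heirs share land, securities and two paintings that form a pair.

Table 1

| Item | Heir 1 | Heir 2 | Heir 3 |
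|---|---|---|---|
| Land (divisible) | 6000 | 5000 | 4000 |
| Securities (divisible) | 3960 | 4960 | 5970 |
| Either painting alone | 20 | 5 | 30 |
| Both paintings | 40 | 40 | 30 |
| Whole estate | 10000 | 10000 | 10000 |

Heir 1 adds values. For heir 2 the paintings are a package. For heir 3 they are substitutes, since she needs only one. The theory of markets suggests that heir 2 is the difficult participant. We shall see that, for fair division, the difficulty comes from valuations like that of heir 3.

### 1.2. Notion of fair division

A division is *envy-free* if nobody prefers another participant's portion to her own. For two additive participants this is the same as proportionality. For three or more, envy-freeness, equitability and efficiency can be incompatible even when everything is divisible [3].

So one must choose what to combine with efficiency. Equitability is easy to obtain when the indivisible items are small (section 2.3). Our subject is envy-freeness.

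### 1.3. Earlier work

If everything is divisible, envy-free efficient divisions exist by the theorems of Varian [4] and Weller [5]. They also exist when indivisible items are accompanied by enough of a *single* divisible item, money, in two cases:

- everybody takes one indivisible item [6, 7];
- gains are linear in money, with arbitrary values for groups of items [8].

Without these assumptions existence can fail even with money [9, 10].

For several divisible items together with indivisible ones, Bei, Li, Liu, Liu and Lu [11] and Nishimura and Sumita [12] study relaxations of envy-freeness under additive values; see the survey [13]. For indivisible items alone, Mackenzie and Suzuki [14] show that submodular values can make efficiency incompatible with envy-freeness up to one item.

For competitive equilibrium the appropriate class of valuations is known. Gross substitutes suffice [15], and any other valuation can be combined with unit-demand opponents so that no equilibrium exists [16]. The form of our characterization is borrowed from that theorem of Gul and Stacchetti.

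### 1.4. Informal statement of problem

With several divisible items, compensation is not free. A participant who gives up an indivisible item may be paid in something that she values less than the payer does. The cost of payments then affects which distribution of indivisible items is efficient. Continuity does not overcome this, because the margin by which participants avoid envy may be far smaller than the value of the indivisible items. Two questions arise:

- For which valuations does an envy-free efficient division exist, once the indivisible items are small enough?
- For the other valuations, how much envy can efficiency force?

Both are answered by one number attached to each valuation, its defect of superadditivity.

## 2. Basic notions, definitions, and statements

### 2.1. Division problems

There are $N\ge2$ participants. The divisible items form a segment $\Omega$. Participant $i$ has an integrable density $v_i\ge0$ on $\Omega$. We write $v_i(X)=\int_Xv_i$ and assume $v_i(\Omega)>0$. The *homogeneous* divisible items of [2] are subsegments on which all the densities are constant.

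The indivisible items form a finite set $I$. A *valuation* is any function $p:2^I\to\mathbb R$ with $p(\varnothing)=0$. Negative values, representing duties, are allowed. We also regard $p$ as a valuation on any larger set, ignoring the extra items. Participant $i$ has a valuation $p_i$, and a portion $(X,S)$ is worth

$$G_i(X,S)=v_i(X)+p_i(S)$$

to her.

A *division* consists of a measurable partition $(X_1,\dots,X_N)$ of $\Omega$ and a *distribution* $\sigma=(S_1,\dots,S_N)$, which is a partition of $I$. The *gain* and the *envy* of participant $i$ are

$$u_i=G_i(X_i,S_i),\qquad e_i=\max_kG_i(X_k,S_k)-u_i\ \ge0 .$$

A division is ***envy-free*** if all $e_i$ vanish. It is ***efficient*** if no division raises one gain without lowering another.

The ***defect*** and the ***range*** of a valuation are

$$s(p)=\max_{S\cap T=\varnothing}\bigl(p(S)+p(T)-p(S\cup T)\bigr),\qquad \omega(p)=\max p-\min p .$$

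Always $s(p)\ge0$, and $p$ is *superadditive* exactly when $s(p)=0$. This includes additive values with nonnegative bonuses for any packages, as well as duties with subadditive costs.

A valuation is *monotone* if adding an item never lowers it. It is *single-minded* if it equals some $c\ge0$ on the sets containing a fixed nonempty package, and 0 elsewhere. It has *unit demand* if item values are nonnegative and a set is worth as much as its best item.

The relative size of the indivisible items is measured by

$$\rho=\max_i\frac{\omega(p_i)}{v_i(\Omega)} .$$

We use one classical fact [17]: the set of matrices $(v_i(X_k))_{i,k}$, over all measurable partitions of $\Omega$, is compact and convex. Thus continuous functions of the gains attain their maxima. Also, $\Omega$ can be cut into parts that every participant values at prescribed fractions of the whole.

### 2.2. Main statements

**Statement 1.** *Let the valuations be arbitrary and let $\rho\le1/(25N^2)$. Then there is an efficient division such that*

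$$u_i\ \ge\ v_i(X_k)+p_i(S_i\cup S_k)-p_i(S_i)\qquad(i\ne k).\tag{1}$$

*In particular, $e_i\le s(p_i)$ for every $i$.*

Inequality (1) is the exact version of the marginal envy-freeness considered by Caragiannis et al. [18]. In Example 1 we have $\rho<1/225$, and the defects are $0,0,30$. So some efficient division leaves heirs 1 and 2 without envy, and heir 3 with envy at most 30.

The bound $s(p)$ cannot be lowered for any valuation, however small $\rho$ is.

**Statement 2.** *Let $p$ be a valuation on $I$, let $0\le t<s(p)$ and let $\varepsilon>0$. There is a problem with six participants, two homogeneous divisible items, the items of $I$ and one further indivisible item, such that:*

- *$\rho\le\varepsilon$ and $p_1=p$;*
- *$p_2,\dots,p_6$ are superadditive, and are single-minded if $p$ is monotone;*
- *no efficient division has $e_1\le t$ and $e_2=\dots=e_6=0$.*

**Statement 3.** *Let $\mathcal P$ be a class of monotone valuations containing all the single-minded ones. The following are equivalent:*

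a) *every valuation in $\mathcal P$ is superadditive;*

b) *for each $N$ there is $\varepsilon>0$ such that every problem with $N$ participants, valuations in $\mathcal P$ and $\rho\le\varepsilon$ has an envy-free efficient division.*

**Proof.** Statement 1 shows that a) implies b). Statement 2 with $t=0$ gives the converse. ∎

The failure in Statement 2 might be blamed on mixing substitutes with packages. But substitutes also fail on their own.

**Statement 4.** *For every $\varepsilon>0$ there is a problem with four unit-demand participants, four indivisible items, three homogeneous divisible items and $\rho\le\varepsilon$ that has no envy-free efficient division. This remains true if everybody must receive exactly one indivisible item.*

Thus the theorems of [6, 7] do not extend from one divisible item to three. Statements 1, 2 and 4 are proved in sections 3, 4 and 5.

### 2.3. Equitable divisions

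For comparison we record the corresponding fact about the fairness notion of [2].

**Statement 5.** *Let all densities be positive and all valuations monotone, let $G_i(\Omega,I)=H$ for all $i$, and let $\rho\le1/(N-1)$. Then some efficient division gives everybody the same gain, which is at least $H/N$.*

**Proof.** We have $\alpha=\max_ip_i(I)\le H/N$. Give a participant attaining this maximum all of $I$ and the fraction $y$ of $\Omega$ defined by $\alpha+y(H-\alpha)=H/N$. Share the rest equally among the others. Each receives at least $(1-y)(H-\alpha)/(N-1)=H/N$.

Now take any division maximizing the least gain. A participant above the minimum has more than $H/N$, so she holds a part of $\Omega$ of positive length. Sharing a little of it among the others would raise the minimum. Hence every such division has equal gains. A dominating division would also maximize the least gain, so none exists. ∎

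## 3. Construction of the division

We begin with the usual first-order condition.

**Statement 6.** *Let a division maximize a function of the gains that is differentiable at this division, with partial derivatives $w_i>0$. Then for all $i,k$,*

$$w_kv_k\ge w_iv_i\quad\text{almost everywhere on }X_k.\tag{2}$$

**Proof.** Otherwise there is a subset of $X_k$ of positive length on which $v_i,v_k$ are bounded and $w_iv_i-w_kv_k$ exceeds a positive constant. Moving a sufficiently small part of it to $i$ increases the function. ∎

### 3.1. Algorithm

Assume $\rho\le1/(25N^2)$ and put $\theta=1/(25N)$.

<u>Step 1</u>. Ignore the indivisible items. As in Eisenberg and Gale [19], choose a partition $(Y_1,\dots,Y_N)$ of $\Omega$ maximizing $\prod_iv_i(Y_i)$. The maximum is positive. Rescale each $G_i$ so that $v_i(Y_i)=1$. This does not affect $\rho$, efficiency or (1).

Put $q=\max_iv_i$. From now on "measure" refers to the measure with density $q$, and its null sets are ignored. By Statement 6, $v_k=q$ on $Y_k$. Hence

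$$q(Y_k)=1,\qquad v_i(\Omega)\le N,\qquad \omega(p_i)\le\theta .$$

<u>Step 2</u>. For $i\ne k$, let $\ell(i,k)$ be the least $r\in[0,1/N]$ such that $v_i\ge e^{-r}q$ on a subset of $Y_k$ of measure at least $1/2$. If there is no such $r$, put $\ell(i,k)=1/N$. This is a truncated median of the loss incurred when $k$ pays $i$ out of $Y_k$.

Let $P_{ik}$ and $Q_{ik}$ be the subsets of $Y_k$ on which $v_i\ge e^{-\ell(i,k)}q$ and $v_i\le e^{-\ell(i,k)}q$, respectively. By the definition of $\ell$,

$$q(Q_{ik})\ge\tfrac12\ \text{ always},\qquad q(P_{ik})\ge\tfrac12\ \text{ if }\ell(i,k)<1/N.\tag{3}$$

<u>Step 3</u>. Let $D(i,k)$ be the length of a shortest directed path from $i$ to $k$ for the arc lengths $\ell$, with $D(i,i)=0$. Define the *allowances*

$$\tau_i=\theta\sum_jD(j,i).$$

Since $D\le1/N$, we have $0\le\tau_i\le\theta$. The difference $D(j,k)-D(j,i)$ equals $-D(k,i)$ for $j=k$, and is at most $D(i,k)$ for every other $j$. Therefore

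$$\tau_k-\tau_i\le\theta\bigl((N-1)D(i,k)-D(k,i)\bigr).\tag{4}$$

Path lengths are familiar from the construction of envy-free money payments [20, 21]. Here they measure the cost of paying, and depend only on the divisible items.

<u>Step 4</u>. Among all divisions of all the items, choose one minimizing

$$\Psi=\sum_i\exp\bigl(-5(u_i-\tau_i)\bigr).$$

Such a division is efficient. Put $z_i=u_i-\tau_i$. Then (2) holds with $w_i=e^{-5z_i}$.

<u>Step 5</u>. For $k\ne i$, draw an arc $k\to i$ with *flow* $q(Y_k\cap X_i)$ whenever this number is positive. On $Y_k\cap X_i$, (2) gives $w_iq\ge w_iv_i\ge w_kq$. So along every arc $k\to i$,

$$z_i\le z_k,\quad\text{and if }z_i=z_k\text{ then }v_i=q\text{ on }Y_k\cap X_i.\tag{5}$$

Suppose there is a directed cycle, and let $f$ be its least flow. For each of its arcs $k\to i$, return to $k$ a part of $Y_k\cap X_i$ of measure $f$. All the $z_i$ on the cycle are equal, so by (5) no gain changes. At least one arc disappears and none appears. Repeat until no cycle remains.

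The resulting division still minimizes $\Psi$. We show that it satisfies (1).

### 3.2. The pieces change little

**Statement 7.** *For all $i\ne k$,*

$$1-2\theta\le z_i\le1+\theta,\tag{6}$$

$$q(Y_k\setminus X_k)\le0.12,\qquad q(X_k\setminus Y_k)\le0.12,\tag{7}$$

$$z_k-z_i\le\ell(i,k)/5.\tag{8}$$

**Proof.** 1. Let $J$ be the set of participants with the largest $z_i$. By (5), no arc enters $J$ from outside, so $\sum_{i\in J}v_i(X_i)\le|J|$. Some $i\in J$ thus has $v_i(X_i)\le1$, and hence $z_i\le1+\theta$.

Let $J'$ be the set with the smallest $z_i$. By (5), the pieces $Y_k$ with $k\in J'$ stay within $J'$, and their holders value them by $q$. Some $i\in J'$ thus has $v_i(X_i)\ge1$, and hence $z_i\ge1-2\theta$. This proves (6).

2. We have $q(X_k)\ge v_k(X_k)=z_k+\tau_k-p_k(S_k)\ge1-3\theta$. So the outflow of $k$ minus its inflow, which is $1-q(X_k)$, is at most $3\theta$.

Order the participants so that all arcs point forward. The total flow leaving an initial segment of this order is the sum of these differences over the segment. It is therefore at most $3\theta N=0.12$. All arcs out of $k$ leave the segment ending at $k$. All arcs into $k$ leave the segment ending just before $k$. This proves (7).

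3. If $\ell(i,k)=1/N=25\theta$, then (8) follows from (6). Otherwise $P_{ik}\cap X_k$ has positive measure, by (3) and (7). On this set $w_kq\ge w_iv_i\ge w_ie^{-\ell(i,k)}q$, which gives (8). ∎

### 3.3. Handing over indivisible items

**Statement 8.** *Suppose that a redistribution of indivisible items between $i$ and $k$ would raise the gain of $i$ by $x$ and lower that of $k$ by $y$, where $x>y\ge0$. Then $x-y\le\theta D(k,i)$.*

**Proof.** Write $D=D(k,i)$ and note that $x\le\theta$. It suffices to prove $x\le e^Dy$, since then $x-y\le x(1-e^{-D})\le\theta D$.

1. Let $D=1/N$. Minimality of $\Psi$ gives $w_i(1-e^{-5x})\le w_k(e^{5y}-1)$. For $r\ge0$ we have $1-e^{-r}\ge re^{-r}$ and $e^r-1\le re^r$. With (6) this yields

$$x\le y\,e^{5(z_i-z_k)+5x+5y}\le y\,e^{25\theta}=e^Dy .$$

2. Let $D<1/N$. Take a shortest simple path $k=j_0,j_1,\dots,j_n=i$. All its arcs have length less than $1/N$. Put

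$$y_0=y,\qquad y_m=y_{m-1}\,e^{\ell(j_{m-1},j_m)} .$$

Then $y_m\le\theta e^{1/2}<0.38$. By (3) and (7), participant $j_m$ holds a part of $P_{j_{m-1}j_m}$ of measure at least $0.38$.

Carry out the redistribution, and for $m=1,\dots,n$ let $j_m$ give $j_{m-1}$ a piece of this part of measure $y_m$. The piece costs the giver $y_m$ and is worth at least $y_{m-1}$ to the recipient. So nobody other than $i$ loses, while the gain of $i$ changes by $x-e^Dy$. By efficiency, this change is not positive. ∎

### 3.4. Proof of Statement 1

Fix $i\ne k$ and write $\ell=\ell(i,k)$. Consider handing the whole of $S_k$ to $i$. Aziz [22] uses this move for superadditive valuations with money. Put

$$x=p_i(S_i\cup S_k)-p_i(S_i),\qquad y=p_k(S_k).$$

We claim that

$$x-y\le\theta\bigl(D(k,i)+D(i,k)\bigr).\tag{9}$$

This is clear if $x\le y$. If $x>y\ge0$, apply Statement 8. If $y<x\le0$, apply it with the roles reversed, since $k$ gains $-y$ and $i$ loses $-x$. The remaining case $y<0<x$ contradicts efficiency.

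The right side of (1) minus its left side equals

$$(z_k-z_i)+\bigl[(\tau_k-\tau_i)+(x-y)\bigr]+\int_{X_k}(v_i-v_k).\tag{10}$$

By (4) and (9), the bracket is at most $\theta ND(i,k)\le0.04\,\ell$. The allowances were chosen to produce this cancellation of $D(k,i)$.

On $X_k\cap Y_k$ we have $v_i\le q=v_k$. This set contains a part of $Q_{ik}$ of measure at least $0.38$. Since $\ell\le1/2$, we have $1-e^{-\ell}\ge3\ell/4$, and so

$$\int_{X_k\cap Y_k}(v_i-v_k)\le-0.38\,(1-e^{-\ell})\le-0.285\,\ell .$$

On $X_k\setminus Y_k$, (2) gives $v_k\ge e^{-5(z_i-z_k)}v_i$. Hence $v_i-v_k\le5(z_i-z_k)^+q$, where $r^+=\max(r,0)$. By (7),

$$\int_{X_k\setminus Y_k}(v_i-v_k)\le0.6\,(z_i-z_k)^+ .$$

Finally, by (8),

$$(z_k-z_i)+0.6\,(z_i-z_k)^+\le(z_k-z_i)^+\le0.2\,\ell .$$

So (10) is at most $(0.2+0.04-0.285)\ell\le0$, which proves (1). It follows that

$$G_i(X_k,S_k)-u_i\le p_i(S_i)+p_i(S_k)-p_i(S_i\cup S_k)\le s(p_i).$$

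Statement 1 is proved. ∎

## 4. Exactness of the bound

We prove Statement 2. There will be two competing kinds of distribution. In the first, participant 1 needs a higher gain than participant 2 to avoid envy. As soon as her gain is noticeably higher, efficiency selects the second kind, in which participant 2 envies her.

### 4.1. The indivisible items

Write $s=s(p)$ and $\omega=\omega(p)$. Take disjoint sets $S,T$ attaining the defect. Both are nonempty because $s>0$. Add one item $o$ and put

$$I'=I\cup\{o\},\qquad O=I'\setminus(S\cup T),\qquad \eta=(s-t)/4,$$

$$a=p(S),\qquad b=p(S\cup T)-p(S)+\eta=p(T)-s+\eta .$$

Choose $E>2\omega+2|b|$ and put $W=E+a+b$. Then $W>\omega+|b|\ge a$.

Put $\Lambda=0$ if $p$ is monotone, and $\Lambda=2E$ otherwise. For a nonempty package $R$ and a number $c$, define

$$r_{R,c}(U)=c\cdot\mathbf 1[R\subseteq U]-\Lambda\cdot\mathbf 1[U\ne\varnothing\text{ and }U\ne R].$$

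The valuations are

$$p_1=p,\qquad p_2=r_{T,b},\qquad p_3=p_4=r_{I',W},\qquad p_5=p_6=r_{O,E}.$$

If $p$ is monotone, then $b>0$, and $p_2,\dots,p_6$ are single-minded. Otherwise they are still superadditive. Indeed, take two disjoint nonempty sets. If one contains $R$, their values sum to at most $c-\Lambda$, which is the value of the union. If neither does, their values sum to $-2\Lambda$, and the union is worth at least $-|b|-\Lambda$.

Call $\sum_ip_i(S_i)$ the *total* of a distribution.

**Statement 9.** *The largest total is $W$. Every distribution attaining it is of one of two kinds, and both kinds occur:*

- ***whole***: *participant 3 or 4 holds $I'$;*
- ***split***: *participants 1 and 2 receive values $a$ and $b$, one of 5 and 6 receives value $E$, the others receive value 0, and $p(S_2)\ge p(T)$.*

**Proof.** A whole distribution has total $W$. So does the split distribution giving $S,T,O$ to participants $1,2,5$.

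Consider any distribution that is not whole. If neither 5 nor 6 holds all of $O$, or if somebody pays a positive penalty $\Lambda$, the total is at most $\omega+|b|<W$. Assume that neither happens.

If participant 2 does not hold all of $T$, the total is at most $E+p(S\cup T)=W-\eta$. Here we use $S_1\subseteq S\cup T$ in the monotone case, and $S_1=S\cup T$ otherwise.

If she holds all of $T$, the total is $E+b+p(S_1)$. In the monotone case $S_1\subseteq S$ and $S_2\supseteq T$. Otherwise $S_1=S$ and $S_2=T$. Either way the total is at most $W$, and equality gives a split distribution. ∎

### 4.2. The divisible items

Form the groups $A=\{1,3,4\}$ and $B=\{2,5,6\}$. Each group has its own homogeneous item, available in the quantity

$$K_A=3K+\frac{\eta-a-W}{2},\qquad K_B=6K-W-K_A,$$

respectively. A participant values a unit of her group's item at 1 and a unit of the other item at $1/(1+\delta)$, where $0<\delta\le1$.

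Fix $K$ so large that, for all these $\delta$, both quantities are positive, $\rho\le\varepsilon$, and $v_i(\Omega)/6\ge2\omega(p_i)+t$ for all $i$. In any division some piece is worth at least $v_i(\Omega)/6$ to $i$. Hence $e_i\le t$ implies

$$u_i\ge\omega(p_i).\tag{11}$$

For gains $u$ satisfying (11) and any distribution $\sigma$, the *needs* $u_i-p_i(S_i)$ are nonnegative. Let $n_A,n_B$ be their sums over the two groups, and put

$$h(u,\sigma)=(n_A-K_A)^++(n_B-K_B)^+,\qquad \Phi(u,\sigma)=n_A+n_B+\delta\,h(u,\sigma).$$

**Statement 10.** *If an efficient division has distribution $\sigma$ and gains $u$ satisfying (11), then $\sigma$ minimizes $\Phi(u,\cdot)$.*

**Proof.** To receive value $n_A$, group $A$ must hold a quantity at least $n_A+\delta(n_A-K_A)^+$. The same is true of $B$. Hence $\Phi(u,\sigma)\le K_A+K_B$.

Suppose $\Phi(u,\sigma')<K_A+K_B$ for some $\sigma'$. Then at most one group needs more than its own item under $\sigma'$. Let each group use its own item first, and cover any excess with $1+\delta$ times that quantity of the other item. All needs are met, and a positive quantity is left over. Giving it to anybody contradicts efficiency. ∎

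### 4.3. Proof of Statement 2

We show that every sufficiently small $\delta$ works. Otherwise, along a sequence $\delta\to0$ there are efficient divisions with $e_1\le t$ and $e_2=\dots=e_6=0$. Pass to a subsequence on which the distribution $\sigma$ is constant and all the quantities held converge.

The function $\Phi$ equals the sum of the gains, minus the total of the distribution, plus $\delta h$. The term $h$ is bounded. By Statement 10, $\sigma$ has total $W$, and it minimizes $h$ among the distributions of total $W$. The last property passes to the limit.

From now on $u_i$ is the limiting gain of $i$, and $d_i$ is the limiting quantity of divisible items that she holds. In the limit everybody values each unit at 1, so $\sum_iu_i=6K$.

Participants 3 and 4 are identical and have no envy, so $u_3=u_4$. Likewise $u_5=u_6$. Choose $j\in\{3,4\}$ and $m\in\{5,6\}$ who receive value 0 from indivisible items. Either they hold no such items, or all the valuations are nonnegative. Absence of envy therefore gives $d_j\ge d_m\ge d_j$. Thus $u_3=u_4=u_5=u_6$, and

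$$u_1+u_3+u_4=3K+\frac{u_1-u_2}{2}.$$

For a distribution of total $W$ we have $n_A+n_B=K_A+K_B$, and hence

$$h=|n_A-K_A|=\left|\frac{a+W}{2}+\frac{u_1-u_2-\eta}{2}-y\right| .$$

Here $y$ is the value that group $A$ receives from indivisible items. It equals $a$ for a split distribution and $W$ for a whole one. Since $W>a$, a whole distribution can minimize $h$ only if $u_1-u_2\ge\eta$. A split one can do so only if $u_1-u_2\le\eta$.

If $\sigma$ is whole, participant 1 holds no indivisible items. Participant 2 does not envy her, so $u_2\ge d_1=u_1$. This is a contradiction.

If $\sigma$ is split, the limiting envy of participant 1 is at least

$$d_2+p(T)-u_1=(p(T)-b)-(u_1-u_2)\ge s-2\eta>t .$$

This is again a contradiction. Statement 2 is proved. ∎

## 5. Examples

**Example 2 (proof of Statement 4).** Four unit-demand participants share rooms $a,b,c,d$ and homogeneous items $A,B,C$. The quantities of these items are $K-\frac52$, $K-\frac32$ and $2K-4$. Fix $K\ge10$ with $3/(4K-8)<\varepsilon$. Then $\rho\le\varepsilon$ for small $\delta>0$.

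Table 2

| Item | Size | Participant 1 | Participant 2 | Participants 3, 4 |
|---|---|---|---|---|
| Room $a$ or $b$ | 2 | $2$ | $2-2K\delta$ | $2$ |
| Room $c$ | 3 | $3-2K\delta-K\delta^2$ | $3-2K\delta-K\delta^2$ | $3$ |
| Room $d$ | 1 | $1$ | $1$ | $1$ |
| Unit of $A$ | 1 | $1$ | $1/(1+\delta)$ | $1/(1+3K\delta)$ |
| Unit of $B$ | 1 | $1/(1+\delta)$ | $1$ | $1/(1+3K\delta)$ |
| Unit of $C$ | 1 | $1/(1+3K\delta)$ | $1/(1+3K\delta)$ | $1$ |

When everybody has one room, the sum of the gains is $4K-\lambda\delta+O(\delta^2)$. The *loss* $\lambda$ counts:

- $2K$ for each room that its holder values below its size;
- 1 per unit of $B$ held by participant 1, and per unit of $A$ held by participant 2;
- $3K$ per unit of any other divisible item that its holder values below its size.

Two types of division give everybody total size $K$ with loss $2K+\frac12$.

*Type I.* Participants 1 and 2 have rooms $a,b$. Participant 1 has all of $A$ and half a unit of $B$. Participant 2 has the other $K-2$ units of $B$.

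*Type II.* Participant 1 has room $c$ and $K-3$ units of $A$. Participant 2 has room $d$, all of $B$ and half a unit of $A$.

In both types participants 3 and 4 share $C$ and the remaining rooms.

Suppose that envy-free efficient divisions exist along a sequence $\delta\to0$. As before, we may assume that the distribution is constant and the quantities converge.

1. *The limit is of type I or II.* At $\delta=0$ the participants are identical, so their limiting gains are equal. If somebody had two rooms, these gains would be at most $K-\frac14$, and a division of type I would dominate for small $\delta$. So everybody has one room, and all gains tend to $K$.

Start from a division of type I. By moving quantities $o(1)$ between participant 4 and the others, we can give participants 1, 2, 3 exactly their gains in the efficient division. The sum of the gains is then $4K-(2K+\frac12)\delta+o(\delta)$. Efficiency therefore implies that the limiting loss is at most $2K+\frac12$.

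If the rooms of participants 3 and 4 had total size other than 4, at least one unit would be held at loss $3K$. So they have $\{c,d\}$ or $\{a,b\}$, and in either case the rooms contribute $2K$ to the loss. In the first case participant 1 needs half a unit beyond $A$, which forces type I. In the second case participant 1 cannot have $d$, since she would need $\frac32$ units beyond $A$. So participant 2 has $d$ and needs half a unit beyond $B$, which forces type II.

2. *Consequences of envy-freeness.* Put $\Delta=u_1-u_2$, so that $\Delta\to0$. Near type I, participant 1 values the portion of participant 2 at $u_2+(K+2)\delta+o(\delta)$. Hence $\Delta>K\delta$. Near type II, participant 2 values the portion of participant 1 at $u_1-(K-3)\delta+o(\delta)$. Hence $\Delta<K\delta$.

3. *Passing to the other type.* Set aside one unit of $B$ that participant 2 holds, and let her keep it. The remaining quantities of $A$ and $B$ are equal. Exchange the remaining divisible holdings of participants 1 and 2, and interchange $A$ and $B$ in everybody's remaining holdings. Then assign the rooms as in the other type. One unit of $C$ passed between participants 3 and 4 keeps both their gains unchanged.

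Near type I, this changes $(u_1,u_2)$ to $(u_2-K\delta^2,\ u_1)$. Participant 2 now holds about half a unit of $A$. Let her give $(1+\delta)\Delta$ units of it to participant 1. The gains become

$$\bigl(u_1+\delta(\Delta-K\delta),\ u_2\bigr).$$

Near type II, the operation changes $(u_1,u_2)$ to $(u_2,\ u_1+K\delta^2)$. Participant 1 now holds about half a unit of $B$, and participant 2 about $K-2$ units. Move $(1+\delta)\Delta$ units of $B$ from participant 2 to participant 1, reversing the direction if $\Delta<0$. The gains become

$$\bigl(u_1,\ u_2+\delta(K\delta-\Delta)\bigr).$$

By part 2, the new division dominates the old one in both cases. This contradicts efficiency. Every division used for comparison gives one room to each participant, so both assertions of Statement 4 are proved. ∎

**Example 3.** This example shows why a weighted sum of gains cannot replace $\Psi$ in Step 4; compare [11, section 6].

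There are two participants and two homogeneous items, each in quantity $K$. Participant $i$ values a unit of item $i$ at 1 and a unit of the other item at $1/(1+\delta)$, where $0<\delta<2/K$. One indivisible item is worth 2 to both.

Suppose participant 1 holds the indivisible item in an envy-free division. Participant 2 must receive at least half of her total value, which is more than $K$. So she holds some of item 1. If the division maximizes $w_1u_1+w_2u_2$ with positive weights, this requires $w_2\ge(1+\delta)w_1$. The position of the indivisible item requires $w_1\ge w_2$. Thus no envy-free division maximizes such a sum, however large $K$ is.

## 6. Conclusion

When the divisible items are valued additively and carry almost all the value, the envy that efficiency can force on a participant, with her opponents left without envy, is exactly her defect of superadditivity. Package deals never obstruct an envy-free efficient division in this setting. Substitutes can obstruct it, even when all participants have unit demand. For competitive equilibrium with item prices, the roles of the two classes are the opposite.

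Several questions are not treated here:

- What happens when a package includes shares of divisible items?
- For which valuations can the division be computed quickly? Step 4 is a search over distributions, and no polynomial bound is claimed.
- Can the rule be chosen so that truthful reporting maximizes each participant's guaranteed gain, as it does in the divisible two-participant case of [2]?
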